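# How Tight Can a Bound on the Sincerity Ratio Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting by sequential elimination, $n$ voters take turns removing one of $m$ candidates until one is left. The sincerity ratio of the sequence of turns is the worst-case ratio between the Borda scores of the sincere winner and the equilibrium winner. Pavloff, Cazenave and Lang gave an upper bound on it. We show that their bound is within an additive 1 of the truth for every sequence that is not a palindrome, and we characterize the non-palindromic sequences that attain it. We then show that this error cannot be reduced. When $n$ is part of the input, it is NP-hard to distinguish a ratio close to $n$ from a ratio close to $n-1$. For fixed $n$, we compute the ratio exactly in polynomial time. The running time, $m^{O(n)}$, is optimal up to the constant in the exponent under the Exponential Time Hypothesis.

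## 1 Introduction

A small group can choose among many candidates with little communication by fixing a sequence of turns and letting each voter strike out a candidate when her turn comes [3]. A sincere voter strikes out the worst remaining candidate. A strategic voter may leave that job to someone else. Whoever chooses the sequence would like to know how much welfare this can cost.

Pavloff, Cazenave and Lang [12] measure the cost by the *sincerity ratio* $SR(\pi)$ of the sequence $\pi$. They prove
$$SR(\pi)\le U(\pi):=\frac{(n-1)(m-1)+O_{\max}}{m},$$
where $O_{\max}$ is the largest number of turns held by one voter. Some sequences attain this bound, palindromes have ratio 1, and exhaustive enumeration finds sequences strictly in between. This contrasts with the price of anarchy, for which they give an exact formula. Three questions remain:

1. Can a sequence that is not a palindrome have a ratio far below $U(\pi)$?
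2. Is there an exact formula for $SR(\pi)$, or at least a more accurate bound?
3. Can $SR(\pi)$ be computed efficiently when voters are few?

The answer to Question 1 is negative. Every non-palindromic sequence satisfies
$$\frac{(n-1)(m-1)+1}{m}\le SR(\pi)\le U(\pi),$$
and the two ends differ by less than 1 (Theorem 1). Being almost a palindrome therefore gives almost no protection.

Our main result answers Question 2. For every fixed $\varepsilon\in(0,1/2)$, with $n$ part of the input, it is NP-hard to distinguish $SR(\pi)\ge n-\varepsilon$ from $SR(\pi)\le n-1+\varepsilon$ (Theorem 2). Unless P = NP, no polynomial-time upper bound replaces the additive error 1 by a smaller constant.

The answer to Question 3 is positive. The ratio is a maximum over $(m!)^n$ profiles, but it can be computed in time $m^{2n}\,\mathrm{poly}(n,m)$ (Theorem 3). Theorem 2 also excludes time $f(n)\,m^{o(n)}$ under the Exponential Time Hypothesis (ETH).

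Section 2 discusses earlier work. Section 3 sets up the model and turns the search over profiles into a game on words. Section 4 contains the lower bound and the hardness result, and Section 5 the algorithm. We conclude in Section 6.

## 2 Related work

Voting by veto goes back to Mueller [11] and Moulin [10]. Bouveret et al. [3] study it as a low-communication protocol. The equilibrium winner is the sincere winner of the reversed sequence [10; 12, Theorem 1]; see also Anbarci [1] for two alternating voters.

The closest work is [12], and we know of no later bound on the sincerity ratio. Our Lemma 1 is its upper bound argument, applied to one voter at a time. Its Appendix C describes the instances that attain $U(\pi)$, in which a most frequent voter shares one disliked candidate with another voter. Theorem 1 uses this construction for an arbitrary voter and observes that it is available for every non-palindromic sequence. Its equality criterion turns their description into a condition on $\pi$ alone. Theorems 2 and 3 have no counterpart in [12].

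Welfare loss relative to sincere voting is also studied in iterative voting [4, 8]. For picking sequences in fair division, Celine et al. [5] compare the worst-case fairness of different sequences, and Flammini and Gilbert [7] study the parameterized complexity of manipulation. In manipulation problems the profile is given, whereas our only input is the sequence.

Our reduction repeats a list of tests until some monotone counters stop changing. This device is borrowed from lower bounds in parameterized complexity [2, 9].

## 3 Sincere and strategic runs

There are $n\ge2$ voters and $m\ge2$ candidates. An *elimination sequence* $\pi$ is a word of length $m-1$ over the voters, in which voter $i$ occurs $O_i$ times. Its reverse is $\pi^R$, and it is *palindromic* if $\pi=\pi^R$.

A profile gives each voter a strict ranking of the candidates. Let $S_i(a)$ be the number of candidates that $i$ ranks below $a$. The Borda score is $S(a)=\sum_iS_i(a)$.

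In the *forward run*, voters move in the order $\pi$ and each eliminates her worst remaining candidate. Its winner is denoted $c$. The *reversed run* does the same in the order $\pi^R$, and its winner is denoted $b$. By [12, Theorem 1], $b$ is the outcome of every subgame-perfect equilibrium of the game played in the order $\pi$. The sincerity ratio is
$$SR(\pi)=\max_{\text{profiles}}\frac{S(c)}{S(b)}.$$

When $b\ne c$, we call the voter who eliminates $c$ in the reversed run the *culprit*. For a voter $x$ occurring in $\pi$, put
$$U_x=\frac{(n-1)(m-1)+O_x}{m}\ge1.$$

**Lemma 1.** *If $x$ is the culprit, then $S(c)/S(b)\le U_x$. If equality holds and $U_x>1$, then $S_x(c)=O_x$ and $S_i(b)=O_i$ for all $i\ne x$.*

*Proof.* In either run, a voter only eliminates candidates that she ranks below the winner. Hence $q:=S_x(c)\ge O_x$, and $S_i(b)\ge O_i$ for all $i$, and $S_x(b)\ge q+1$. Therefore
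$$\frac{S(c)}{S(b)}\le\frac{(n-1)(m-1)+q}{m-O_x+q}.$$
The right side equals $U_x$ at $q=O_x$. It is non-increasing in $q$, and strictly decreasing if $U_x>1$. ∎

To find out who can be the culprit, we use the *deletion game*. Write down the $m$ letters $\pi(1)\cdots\pi(m-1)\,\star$. Each occurrence of $i$ is a letter *of* voter $i$. The voters move in the order $\pi^R$, and each move deletes one letter, subject to a single rule:

> A voter may delete any remaining letter that has none of her own remaining letters strictly to its left.

Deleting the leftmost letter is always legal, so every partial play can be completed.

**Lemma 2.** *Voter $x$ is the culprit in some profile if and only if she deletes $\star$ in some play. In that case the profile can be chosen so that every $i\neq x$ ranks $c$ first and has $S_i(b)\le2O_i$.*

*Proof.* Given a profile, identify the $s$-th letter with the candidate eliminated at time $s$ in the forward run, and $\star$ with $c$. Each voter ranks each of her own letters below every letter to its right. So the reversed run obeys the rule.

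Conversely, take a play in which $x$ deletes $\star$. Let the candidates be the letters, with $c=\star$ and $b$ the surviving letter. Write the ranking of voter $i$ from the bottom up, as follows.

- For each letter $g$ that she deletes, in order of play, write her own unwritten letters lying left of $g$, from left to right. Then write $g$.
- Write her other own letters from left to right, and then $b$ if it is unwritten.
- Write the remaining candidates, ending with $c$ if it is unwritten.

By the rule, her own letters left of $g$ were deleted before $g$. So everything written before $g$ was deleted before $g$, and the reversed run reproduces the play.

Everything written before one of her own letters lies to the left of that letter. So the forward run eliminates the letters from left to right and elects $c$.

At most $2O_i$ candidates are written before $b$. If $i\ne x$, then $c$ is written last. ∎

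## 4 Worst-case analysis

### 4.1 A lower bound for every non-palindromic sequence

In both $\pi$ and $\pi^R$, label the $\alpha$-th turn of voter $i$ by $(i,\alpha)$. Call $x$ a *leader* if some turn $(x,\alpha)$ precedes some turn $(y,\beta)$ in $\pi$ and follows it in $\pi^R$. Necessarily $y\ne x$.

**Theorem 1.** *Every non-palindromic sequence $\pi$ has a leader, and $SR(\pi)\ge U_x$ for every leader $x$. In particular,*
$$0\le U(\pi)-SR(\pi)\le\frac{O_{\max}-1}{m}<1.$$
*For such a sequence, $SR(\pi)=U(\pi)$ if and only if some leader has $O_{\max}$ turns.*

*Proof.* The sequences $\pi$ and $\pi^R$ are different orderings of the same labels, so some pair of labels is inverted. This gives a leader.

Let $(x,\alpha)$ and $(y,\beta)$ witness that $x$ is a leader. Set aside two candidates $b,c$. Arrange the other $m-2$ in lists $L_i$ of length $O_i$. The lists are disjoint except for one candidate $e$, which is $\alpha$-th in $L_x$ and $\beta$-th in $L_y$. From the bottom up, $x$ ranks $L_x$, then $c$, then $b$, then the rest. Each $i\ne x$ ranks $L_i$, then $b$, then the rest with $c$ on top.

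In the forward run, $x$ reaches $e$ first. Voter $y$ skips $e$ and eliminates $b$ at her last turn. Everyone else eliminates exactly her own list, so $c$ wins. In the reversed run, $y$ reaches $e$ first. Now $x$ skips it and eliminates $c$, so $b$ wins. The scores are $S(c)=(n-1)(m-1)+O_x$ and $S(b)=m$. With Lemma 1, this proves everything except the "only if" statement.

Suppose that $SR(\pi)=U(\pi)$. If $O_{\max}=1$, any leader will do. Otherwise $U(\pi)>1$. By Lemma 1, an optimal profile has a culprit $x$ with $O_x=O_{\max}$, with $S_x(c)=O_x$, and with $S_i(b)=O_i$ for $i\ne x$. Thus $x$ eliminates her $O_x$ worst candidates, in order, in the forward run. Likewise, each $i\ne x$ eliminates her $O_i$ worst, in order, in the reversed run.

In the reversed run $x$ spends a turn on $c$, so another voter eliminates one of the $O_x$ worst candidates of $x$. Let $e$ be the lowest such candidate in the ranking of $x$. Say that it is her $\alpha$-th worst, and that it is eliminated at turn $(y,\beta)$.

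Then $(y,\beta)$ precedes $(x,\alpha)$ in $\pi^R$, since otherwise $x$ would have eliminated $e$. In the forward run, $e$ survives until turn $(x,\alpha)$. It is the $\beta$-th worst candidate of $y$, so $y$ has had fewer than $\beta$ turns by then. Hence $x$ is a leader. ∎

**Corollary 1.** *A non-palindromic sequence attains $U(\pi)$ if all its voters occur equally often, or if a most frequent voter moves first and does not move last.*

The largest $U_x$ over leaders equals the enumerated value for all six non-palindromic sequences in [12, Table 3]. Corollary 1 also shows that $U(\pi)$ is exact for the four five-voter sequences in [12, Table 4], which were too large to enumerate. One might guess that the best leader always determines the ratio. This is false.

*Example 1.* Let $\pi=112311$, with rankings $fbcaged$, $caedbgf$ and $cagedbf$ from best to worst. The forward run eliminates $d,e,f,b,g,a$. The reversed run eliminates $d,e,f,g,a,c$. The ratio is $16/8=2$. The only leader is voter 2, with $U_2=13/7$, but the culprit is voter 1.

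In the deletion game for this example, voter 3 deletes the letter of voter 2, which frees voter 2 to delete a letter of voter 1. Longer chains of this kind can encode hard problems.

### 4.2 The additive error cannot be reduced

We use the standard facts that $k$-Clique is NP-hard and W[1]-hard in $k$, and that under ETH it has no $f(k)\,|G|^{o(k)}$-time algorithm for any computable $f$ [6].

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Given a non-palindromic sequence $\pi$ on $n$ voters, distinguishing $SR(\pi)\ge n-\varepsilon$ from $SR(\pi)\le n-1+\varepsilon$ is NP-hard, and W[1]-hard in the parameter $n$. Under ETH it cannot be done in time $f(n)\,m^{o(n)}$ for any computable $f$.*

*Proof.* Let $G$ be a graph on $\{0,\dots,r\}$, let $2\le k\le r$, and put $d=2k$. We construct a sequence in which a voter $x$ holds almost all the turns, and can delete $\star$ exactly when $G$ has a $k$-clique. Spare moves will be passed along $d$ *lanes*, and their numbers will encode $k$ vertices.

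**Tests.** Encode $v\in\{0,\dots,r\}^k$ by the vector $z$ with $z_{2h-1}=v_h$ and $z_{2h}=r-v_h$. A *test* is a vector $a\in\{-1,\dots,r\}^d$. We say that $v$ *passes* it if $z_i\le a_i$ for some $i$.

For all $h<h'$ and all ordered pairs $(p,q)$ of equal or non-adjacent vertices, form the test with
$$(a_{2h-1},a_{2h},a_{2h'-1},a_{2h'})=(p-1,\ r-p-1,\ q-1,\ r-q-1)$$
and all other entries $-1$. It is passed exactly when $(v_h,v_{h'})\ne(p,q)$. So $v$ passes all the tests if and only if it lists a $k$-clique. Write out the whole list of tests $kr+1$ times, obtaining $a^1,\dots,a^{T-1}$.

**Voters.** Put
$$M=kr,\quad D=dM+kr,\quad L=2d(M+r),\quad K=2L+1,$$
$$P=(d^2+d-1)K,\quad W=d(d+1)K.$$
These values satisfy
$$D>(d-1)(M+r)\qquad\text{and}\qquad P+2L<W.\tag{1}$$

The voters are $x$, a *payer*, a *cleaner*, a *collector*, and two crews of $2d$ *carriers*. Thus $n=8k+4$. Each crew has one *narrow* and one *wide* carrier for each lane $i\in\{1,\dots,d\}$. The crews serve alternately in rounds $t=0,\dots,T$. The serving carriers of lane $i$ have the following *capacities*.

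| Round | Narrow carrier | Wide carrier |
|---|---|---|
| $t=0$ | $M+r$ for odd $i$, $M$ for even $i$ | $0$ |
| $0<t<T$ | $M+a^t_i$ | $M+r$ |
| $t=T$ | $M$ for odd $i$, $M+r$ for even $i$ | $0$ |

The capacities in any round sum to at most $L$. In round $T$ they sum to $D$.

**The sequence.** A *block* of a voter is a run of consecutive copies of her letter. The word $\sigma$ consists of segments $0,\dots,T+1$. For $t\le T$, segment $t$ contains the following blocks, from left to right.

1. For each carrier of round $t$, her *toll*. It has length $dK$ if she is narrow and $(d+1)K$ if she is wide.
2. A *wall* of the payer, of length $W$.
3. If $t\ge1$, then for $i=d,d-1,\dots,1$ in this order:
   - for each of the two round-$t$ carriers of lane $i$, her *load*, whose length is her capacity;
   - then, for each of the two round-$(t-1)$ carriers of lane $i$, a *wall* of length $W$.
4. A *wall* of the cleaner, of length $R_t+L$.

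Here $R_t=(t+1)(Q+L)$, where $Q$ is the largest total length of parts 1–3 in any segment. Segment $T+1$ consists of $D$ letters of the collector, followed by a wall of length $W$ for each carrier of round $T$.

The word $\tau$ consists of rounds $0,\dots,T$, followed by one turn of the collector. In round $t$, the payer first has $P$ turns. Next come the serving carriers, in lane order $1,\dots,d$, each with as many turns as her capacity. Finally the cleaner has $R_t$ turns.

Let $\ell=|\sigma|+|\tau|$ and $H=\lceil(2n+1)\ell/\varepsilon\rceil$, and set
$$\pi=\sigma\,x^H\,\tau^R.$$
Its length is polynomial in $r$. It starts with a carrier and ends with the payer, so it is not palindromic. In the deletion game, the letters begin with $\sigma x^H$ and the moves begin with $\tau x^H$.

**A clique lets $x$ delete $\star$.** Let $z$ encode a clique. Put $y_t(i)=M+z_i$ for $0<t<T$. For $t\in\{0,T\}$, let $y_t(i)$ be the narrow capacity. In each round *choose* one carrier per lane, of capacity at least $y_t(i)$, so that at least one chosen carrier is narrow. This is possible because every test is passed.

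We maintain the following invariant at the start of round $t$. The earlier segments are empty, except for part of the cleaner's latest wall. If $t\ge1$, the load of the chosen carrier of each lane $i$ has lost $y_t(i)$ letters. Nothing else has been deleted. Round $t$ is played as follows.

- The payer deletes the tolls of the chosen carriers. This takes at most $dK+(d-1)(d+1)K=P$ moves. She spends any other moves on her wall.
- The unchosen carriers spend their moves on their own tolls.
- The chosen carrier of lane $i$ deletes what is left of her load, if she has one. She has $y_t(i)$ spare moves left, and her leftmost letter is now in her wall in segment $t+1$.
- If $t<T$, she can reach the loads of all lanes $j\ge i$ in that segment. We have $y_t(2h-1)\ge y_{t+1}(2h-1)$, and $y_t(2h-1)+y_t(2h)$ does not depend on $t$. So the spare moves in lanes $2h-1$ and $2h$ can delete exactly the load letters required by the next invariant. If $t=T$, the spare moves delete the collector's $D$ letters.
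- The cleaner deletes the rest of her previous wall and of parts 1–3 of segment $t$. Her $R_t$ moves suffice, and she spends any others on her new wall.

After round $T$, the collector deletes a letter of $x$. Then $x$ deletes her other $H-1$ letters, and finally $\star$.

**If $x$ deletes $\star$, there is a clique.** Fix such a play.

*Step 1: nobody passes a wall.* In round $t$, the *current wall* of the payer or the cleaner is her wall in segment $t$. That of a carrier is her wall in segment $t+1$. We claim that whenever a voter moves in a round, part of her current wall remains. She then deletes nothing to its right.

Consider a first violation, in round $t$. Until then:

- the payer's current wall has lost letters only to herself in round $t$ and to the carriers of round $t-1$, hence at most $P+L<W$ letters;
- a carrier's current wall has lost letters only to the carriers of round $t$, hence at most $L<W$ letters;
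- the cleaner's current wall has lost letters only to the carriers of round $t$ and to her own earlier moves in that round, hence at most $L+R_t-1$ letters.

So the mover's wall is not exhausted, a contradiction.

Let $y_t(i)$ now denote the number of letters of segment $t+1$ deleted in round $t$ by the carriers of lane $i$. Put $Y_t(j)=\sum_{i\le j}y_t(i)$.

Voter $x$ has $H$ letters and $H$ moves, so someone else deletes one of her letters during $\tau$. By the claim, this is the collector. The collector's $D$ letters in $\sigma$ were therefore already gone, and only the carriers of round $T$ could reach them. Hence $Y_T(d)=D$, and each $y_T(i)$ equals the narrow capacity in round $T$.

*Step 2: few tolls are paid.* Call a carrier of round $t$ *active* if her toll is gone before the cleaner moves in that round. An inactive carrier deletes nothing to the right of her toll in that round.

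Before the cleaner moves, segment $t$ loses at most $P+2L<W$ letters. Any $d+1$ tolls have total length at least $W$, and so do any $d$ wide tolls. Thus at most $d$ carriers are active, and if exactly $d$ are, one of them is narrow.

*Step 3: the counts are monotone.* Suppose that $t\ge1$ and $Y_t(d)\ge D$. By (1), at least $d$ carriers delete a letter of segment $t+1$ in round $t$. By Step 2 there are exactly $d$ of them, and they are the active ones. Each has lost her entire load before her last move of the round.

Fix $j$, and let $C$ be the total capacity of the active carriers in lanes $1,\dots,j$. Their $C$ load letters are deleted before any higher-numbered lane or the cleaner moves in round $t$. By Steps 1 and 2, only two groups can have deleted these letters.

- The first group is the round-$(t-1)$ carriers of lanes $1,\dots,j$, since the walls of the other lanes lie to the left of these loads. They delete at most $Y_{t-1}(j)$ of the letters.
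- The second group is the active round-$t$ carriers of lanes $1,\dots,j$. They delete at most $C-Y_t(j)$ of the letters.

Therefore $Y_t(j)\le Y_{t-1}(j)$. In particular $Y_{t-1}(d)\ge D$. By downward induction, these conclusions hold for all $t=T,\dots,1$.

*Step 4: reading off the clique.* The capacities give $Y_0(2h)\le h(2M+r)=Y_T(2h)$. By Step 3, $Y_t(2h)=h(2M+r)$ for every $t$. It follows that $y_t(2h-1)$ is non-increasing in $t$. It starts at $M+r$ or less and ends at $M$. Hence
$$y_t(2h-1)=M+v^t_h,\qquad y_t(2h)=M+r-v^t_h,$$
for vectors $v^t\in\{0,\dots,r\}^k$ that are coordinatewise non-increasing in $t$.

Every $y_t(i)$ is positive, so each lane has exactly one active carrier. One of these is narrow. For $0<t<T$, her lane $i$ satisfies $y_t(i)\le M+a^t_i$, so $v^t$ passes $a^t$.

The vector $v^t$ changes at most $kr$ times. It is therefore constant throughout one of the $kr+1$ copies of the list of tests. That vector passes every test and lists a clique.

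**The gap.** We have $m-1=H+\ell$ and $\sum_{i\ne x}O_i=\ell$. If there is a clique, Lemma 2 gives a profile with
$$\frac{S(c)}{S(b)}\ge\frac{(n-1)(m-1)+H}{m-1+2\ell}=n-\frac{(2n+1)\ell}{m-1+2\ell}\ge n-\varepsilon.$$
Otherwise $x$ is never the culprit, and Lemma 1 gives $SR(\pi)\le n-1+\ell/m\le n-1+\varepsilon$. The reduction takes polynomial time and has $n=8k+4$, so all three statements follow. ∎

**Corollary 2.** *Fix $\delta\in(0,1)$. Unless P = NP, no polynomial-time computable function $B$ satisfies $SR(\pi)\le B(\pi)\le SR(\pi)+1-\delta$ for all numbers of voters and all non-palindromic $\pi$.*

*Proof.* Take $\varepsilon=\delta/3$ in Theorem 2. Then $B(\pi)\ge n-\varepsilon$ in the first case, and $B(\pi)\le n-2\varepsilon$ in the second. ∎

*Remark 1.* In the hard instances one voter holds almost all the turns. By Theorem 1, this is necessary for a gap close to 1.

## 5 Exact computation for few voters

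**Theorem 3.** *For every sequence $\pi$, the value $SR(\pi)$ and a profile attaining it can be computed in time*
$$\prod_{i=1}^n(O_i+1)^2\cdot\mathrm{poly}(n,m)\ \le\ m^{2n}\,\mathrm{poly}(n,m).$$

*Proof.* For a palindrome every profile has ratio 1, so assume that $\pi\ne\pi^R$. By the construction in Theorem 1, some optimal profile has $b\ne c$ and ratio at least 1. We describe such profiles by *schemes*, and then show that schemes can be built from the bottom up while remembering only counts.

**Schemes.** A *list* for voter $i$ is a sequence of entries, each marked F (forward), R (reversed), or both, with $O_i$ marks of each kind in total.

Suppose that an entry $e$ is preceded in its list by $\alpha$ marks F and $\beta$ marks R. Let $s(e)$ be the time of turn $(i,\alpha+1)$ in $\pi$, and $u(e)$ the time of turn $(i,\beta+1)$ in $\pi^R$. A turn that does not exist has time $m$. Both coordinates are non-decreasing along a list.

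An *F-entry* or *R-entry* is an entry with only that mark. An F-entry $e$ and an R-entry $e'$ are *compatible* if
$$s(e)<s(e')\quad\text{and}\quad u(e')<u(e).$$
Compatible entries lie in different lists. A *scheme* consists of:

- one list per voter;
- an F-entry $b$ with $u(b)=m$, and an R-entry $c$ with $s(c)=m$;
- a partition of the other F-entries and R-entries into compatible pairs.

Let $x$ be the owner of the list containing $c$, and $q$ the number of entries before $c$. Let $p$ be the number of F-entries $e$ with $u(e)<m$ or $s(e)<s(b)$. The *value* of the scheme is
$$\frac{(n-1)(m-1)+q}{m-1+p}.\tag{2}$$
The value does not depend on the pairing. We claim that $SR(\pi)$ is the largest value of a scheme.

**From a profile to a scheme.** Take an optimal profile with $b\ne c$. List the candidates that each voter eliminates in at least one run, from worst to best, and mark them accordingly. Pair the entries that represent the same candidate.

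An entry marked F is eliminated at time $s(e)$ in the forward run. An R-entry $e$ with $s(e)<m$ is gone before time $s(e)$ in that run, because its owner then eliminates a candidate that she prefers. The symmetric statements hold in the reversed run. So the pairs are compatible and $u(b)=s(c)=m$, and we have a scheme.

Suppose that $x$ ranks $w$ unlisted candidates below $c$. Then $S(c)\le(n-1)(m-1)+q+w$. She also ranks these $w$ candidates below $b$. The $m-1$ entries marked R, and the $p$ counted F-entries, are ranked below $b$ by their owners. So $S(b)\ge m-1+p+w$. The ratio is at least 1, so removing $w$ from both bounds cannot decrease their quotient. Thus (2) is at least $SR(\pi)$.

**From a scheme to a profile.** Let the candidates be the doubly marked entries, the pairs, $b$ and $c$. Each candidate other than $c$ carries exactly one mark F, so there are $m$ candidates.

Each voter ranks her list at the bottom, in list order. If her list does not contain $b$, insert $b$ immediately above the last entry that is marked R, or is marked F with $s(e)<s(b)$. If there is no such entry, put $b$ at the very bottom. The unlisted candidates come above, with $c$ on top if it is unlisted.

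By induction on $s$, at time $s$ the forward run eliminates the entry $e$ that is marked F and has $s(e)=s$. Indeed, this candidate is still present, and everything below it in its owner's ranking is gone:

- lower entries marked F have earlier times;
- a lower R-entry $e'$ has $s(e')\le s<m$, so it is not $c$, and its partner has time less than $s(e')$;
- an inserted $b$ lies below $e$ only if $s(b)<s$.

The symmetric argument applies to the reversed run, since an inserted $b$ lies above all entries marked R. So the winners are $c$ and $b$.

The entries below $b$ are exactly those marked R and those counted by $p$. Also $S_x(c)=q$, and every other voter ranks $c$ first. The profile therefore has ratio (2), which proves the claim.

**Peeling a scheme.** Call the first remaining entry of a list its *head*. Entries keep their original coordinates throughout. We show that, after changing the pairing if necessary, the lists can be emptied by the following steps:

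- (i) remove a head that is doubly marked, or is $b$, or is $c$;
- (ii) remove two compatible heads other than $b$ and $c$.

Suppose that some entries remain, those needing partners are compatibly paired among themselves, and step (i) does not apply. Then every head has a partner. Distinct heads have distinct points $(s,u)$, because each has a coordinate below $m$, which identifies its owner.

Let $h_1,\dots,h_\nu$ be the heads that are minimal in the coordinatewise order. Arrange them so that $s$ strictly increases and $u$ strictly decreases. Every remaining entry is coordinatewise at least some $h_j$.

The head $h_1$ has the least $s$ of all remaining entries. It is therefore an F-entry, as the partner of an R-entry has smaller $s$. Similarly, $h_\nu$ is an R-entry. So for some $j$, the head $h_j$ is an F-entry and $h_{j+1}$ is an R-entry. These two are compatible.

If they are not already paired, let $e'$ be the partner of $h_j$ and $e$ the partner of $h_{j+1}$. Since $u(e')<u(h_j)$, the entry $e'$ dominates some $h_l$ with $l\ge j+1$. Since $s(e)<s(h_{j+1})$, the entry $e$ dominates some $h_l$ with $l\le j$. Hence
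$$s(e)<s(h_{j+1})\le s(e'),\qquad u(e')<u(h_j)\le u(e).$$
So $e$ and $e'$ are compatible. Pair them with each other, and remove $h_j$ and $h_{j+1}$ by step (ii).

**The algorithm.** Read these steps as instructions for appending entries to initially empty lists. We have shown that every scheme value arises in this way. Conversely, any sequence of such steps that completes all the lists, and places $b$ and $c$ once each with $u(b)=s(c)=m$, produces a scheme.

Try every choice of $x$ and $s(b)$. A state records the numbers of marks F and R in each list so far, whether $b$ and $c$ have been placed, and the current contributions to $p$ and $q$. The mark counts determine the coordinates of the next entry of each list. So the state determines which steps are legal and how they change $p$ and $q$.

There are $O\!\left(m^2\prod_i(O_i+1)^2\right)$ states, each with $O(n^2)$ outgoing steps. A graph search finds the reachable final state that maximizes (2). A path to that state gives a scheme, and hence an optimal profile. ∎

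## 6 Conclusion

Our results show how far the bound of [12] can be sharpened:

1. Palindromes are the only sequences whose sincerity ratio can fall short of the bound by 1 or more.
2. Unless P = NP, no efficiently computable upper bound has a smaller constant additive error on all the other sequences.
3. With a fixed number of voters, the exact ratio is computable in polynomial time. Under ETH, the running time $m^{O(n)}$ cannot be improved to $f(n)\,m^{o(n)}$.

Our algorithm takes time at most $4^m\,\mathrm{poly}(n,m)$, while our hard instances need a voter with many turns. We leave open the complexity of the exact ratio when voters are many and each has a bounded number of turns.
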